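# The Exact Inertial Threshold of a Double Inertial Fixed Point Algorithm with Linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sae-jia and Suantai recently proposed a double inertial viscosity algorithm that takes two forward-backward steps per iteration, each with its own linesearch. Their convergence proof relies on a safeguard that forces the inertial terms to vanish. We determine how much inertia the algorithm tolerates without it. For constant coefficients $\mu\in(0,1]$ and $\rho\in[-\mu^2/4,0]$ with $s=\mu+\rho<1$, and linesearch constant $\delta$, the answer is given by the sign of
$$(\tfrac12-\delta)(1-s)^2-s^2-\mu-3\rho .$$
If this number is positive, the algorithm converges strongly. If it is negative, the algorithm diverges exponentially on a smooth, strongly convex, finite-dimensional problem, from an open set of starting points. We also determine how the threshold moves when the growth of the stepsize is limited. As an application, the inertial proximal algorithm with stepsize ratios at most $q$ has the sharp inertial bound $(q+1)/(3q-1)$. In particular, the Alvarez–Attouch bound $1/3$ cannot be improved even for convex minimization.

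*Key words and phrases:* double inertial algorithm; linesearch; viscosity approximation; convex bilevel optimization; divergence.

## 1. INTRODUCTION

Many methods of convex optimization are fixed point iterations. Inertia is often added to speed them up, and a linesearch to dispense with Lipschitz constants. This paper is about how the two devices interact.

Let $\mathcal H$ be a real Hilbert space. The convex bilevel problem is
$$\min_{x\in\Gamma}\phi(x),\qquad \Gamma:=\arg\min h,\qquad h:=f+g,\tag{1.1}$$
where $\phi$ is strongly convex with Lipschitz gradient, and $f,g$ satisfy the following.

**Assumption 1.1.** The functions $f,g:\mathcal H\to\mathbb R$ are convex, $g$ is lower semicontinuous, $f$ has a uniformly continuous gradient, and $\Gamma\neq\emptyset$.

For each $\alpha>0$, the set $\Gamma$ consists of the fixed points of $J(u,\alpha):=\operatorname{prox}_{\alpha g}(u-\alpha\nabla f(u))$. Sabach and Shtern [1] solved (1.1) by averaging this mapping with a contraction, and Shehu et al. [2] added an inertial term. Both methods need a Lipschitz constant of $\nabla f$. The following finite procedure of Bello Cruz and Nghia [3] avoids it.

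**Linesearch 1.1.** Let $\theta\in(0,1)$ and $\delta\in(0,\frac12)$. Given $u$ and $\bar\alpha>0$, let $\mathrm{LS}(u,\bar\alpha)$ be the first $\alpha$ among $\bar\alpha,\theta\bar\alpha,\theta^2\bar\alpha,\dots$ such that
$$\alpha\|\nabla f(J(u,\alpha))-\nabla f(u)\|\le\delta\|J(u,\alpha)-u\|.\tag{1.2}$$

Sae-jia and Suantai [4] combined two such linesearches with two inertial terms.

> **Algorithm 1** ([4, Algorithm 7]). Take a contraction $F$, numbers $\sigma>0$ and $\delta\in(0,\frac18)$, and sequences $\gamma_n,\tau_n,\mu_n>0>\rho_n$. Compute
> $$\theta_n=\min\Big\{\mu_n,\frac{\tau_n}{\|x_n-x_{n-1}\|}\Big\},\qquad \delta_n=\max\Big\{\rho_n,\frac{-\tau_n}{\|x_{n-1}-x_{n-2}\|}\Big\},$$
> $$w_n=x_n+\theta_n(x_n-x_{n-1})+\delta_n(x_{n-1}-x_{n-2}),$$
> $$z_n=J(w_n,\mathrm{LS}(w_n,\sigma)),\qquad y_n=J(z_n,\mathrm{LS}(z_n,\sigma)),$$
> $$x_{n+1}=\gamma_nF(x_n)+(1-\gamma_n)y_n.$$

They proved strong convergence when the first stepsizes are bounded away from zero, $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $\tau_n/\gamma_n\to0$. The last condition makes the inertia a vanishing perturbation. In their experiments, however, $\tau_n$ is so large that the safeguard acts only on increments exceeding $6\cdot10^{18}$. This raises a question.

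*For which inertial coefficients does Algorithm 1 converge when the safeguard is removed?*

Earlier work suggests two opposite answers. For convex minimization with a constant stepsize, the inertial proximal algorithm allows any coefficient in $[0,1)$, as Alvarez [5] showed. Johnstone and Moulin [6] proved the same for forward-backward splitting with nondecreasing stepsizes at most $1/L$, where $L$ is a Lipschitz constant of $\nabla f$.

Arguments that ignore function values allow much less. Alvarez and Attouch [7] obtained the bound $1/3$ for monotone operators. Maulén et al. [8] treated families of quasi-nonexpansive mappings; with one inertial term and no viscosity, their parameter condition is the inequality in our abstract. Sufficient conditions for two inertial terms without a safeguard appear in [9, 10]. These results do not say whether small coefficients are necessary when all the mappings come from one convex problem and the linesearch chooses the stepsizes. The known cycles of the heavy-ball method [11, 12] concern a different iteration with a fixed stepsize.

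We show that small coefficients are necessary, and we find the threshold. For $\delta=0.1$ and $\rho=0$ it is $\mu\approx0.208$. To locate the cause, we allow each stepsize to exceed the preceding one by a factor of at most $q$. Algorithm 1 corresponds to $q=\infty$. We obtain the exact threshold for every $q\ge3$, and show that $q$ close to $1$ permits coefficients close to $1$.

Section 2 collects the tools. Section 3 proves the convergence and divergence theorems. Section 4 applies them to the choice of parameters and to the inertial proximal algorithm, and Section 5 concludes.

## 2. PRELIMINARIES AND LEMMAS

We normalize $\min h=0$. For $q\in(1,\infty]$ put
$$c:=\frac1{q-1},\qquad K:=c+(1+c)(1-2\delta),$$
with $c=0$ when $q=\infty$.

**Lemma 2.1** ([3], [4, Lemma 3.4]). *Suppose (1.2) holds, and put $u^+=J(u,\alpha)$ and $d=u^+-u$. Then, for all $x\in\mathcal H$,*
$$\|u^+-x\|^2+2\alpha[h(u^+)-h(x)]\le\|u-x\|^2-(1-2\delta)\|d\|^2.\tag{2.1}$$
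*If $f=0$, this holds with $\delta=0$.*

Let $x^*\in\Gamma$, $u^-\in\mathcal H$, $\alpha^->0$ and $\alpha\le q\alpha^-$. Add (2.1) at $x=x^*$ to $c$ times (2.1) at $x=u^-$. Since $c\alpha\le(1+c)\alpha^-$, we get
$$\begin{aligned}\|u^+-x^*\|^2+2(1+c)\alpha h(u^+)\le{}&\|u-x^*\|^2+2(1+c)\alpha^-h(u^-)\\&-K\|d\|^2-2c\langle d,u-u^-\rangle.\end{aligned}\tag{2.2}$$

**Lemma 2.2** ([13]). *Let $V_n\ge0$, $\xi_n\in(0,1)$, $\sum\xi_n=\infty$ and $V_{n+1}\le(1-\xi_n)V_n+\xi_n\omega_n$. Suppose $\limsup\omega_{n_i}\le0$ along every subsequence with $\liminf(V_{n_i+1}-V_{n_i})\ge0$. Then $V_n\to0$.*

**Lemma 2.3** (see [14, Chapter 12]). *Let $\psi$ be a finite convex function on a Euclidean space. Its Moreau envelope $\psi^\varepsilon(x)=\min_y\{\psi(y)+\|x-y\|^2/(2\varepsilon)\}$ is convex and has a Lipschitz gradient. If $\psi$ is affine near $p$, then $\nabla\psi^\varepsilon=\nabla\psi(p)$ near $p$ for all small $\varepsilon>0$.*

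The last assertion holds because the minimum is attained at $y=x-\varepsilon\nabla\psi(p)$.

Throughout the paper we assume
$$0<\mu\le1,\qquad-\mu^2/4\le\rho\le0,\qquad s:=\mu+\rho<1.\tag{2.3}$$
The roots $r_1\ge r_2$ of $r^2-\mu r-\rho$ then lie in $[0,1)$, and $r_1>0$. Thus motion under inertia alone dies out without oscillating. For a sequence $\{x_n\}$ write
$$w_n=x_n+\mu(x_n-x_{n-1})+\rho(x_{n-1}-x_{n-2}).\tag{2.4}$$
Define $\pi_0=1$ and $\pi_i-\pi_{i-1}=\sum_{l=0}^ir_1^lr_2^{i-l}$. Then $\pi_1=1+\mu$, and $\pi_i$ increases strictly and geometrically fast to $1/(1-s)$.

**Definition 2.4.** Fix $m\in\{1,2\}$, the number of steps per iteration. Let vectors $d_k$, $k\in\mathbb Z$, called *pushes*, satisfy $\sum_{k\le0}\|d_k\|<\infty$. Put $D_n=d_{mn+1}+\dots+d_{mn+m}$. The *trajectory* from a point $x_{-\infty}$ is
$$x_{n+1}=x_{-\infty}+\sum_{j\le n}\pi_{n-j}D_j.\tag{2.5}$$
Its *nodes* $u_k,u_k^+$ are given by $u_{mn+1}=w_n$, $u_k^+=u_k+d_k$, and $u_{k+1}=u_k^+$ when $m\nmid k$.

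Formula (2.5) gives the only solution of $x_{n+1}=w_n+D_n$ that tends to $x_{-\infty}$ as $n\to-\infty$. For nonnegative scalar pushes it yields $w_n-x_n\ge\mu D_{n-1}$, so the nodes are nondecreasing.

## 3. MAIN RESULTS

We study the following algorithm.

> **Algorithm 2.** Take $x_{-1},x_0,x_1\in\mathcal H$, a $\kappa$-contraction $F$, and numbers $\sigma>0$, $\theta\in(0,1)$, $\delta\in(0,\frac18)$. Take $q\in\{1,\theta^{-1},\theta^{-2},\dots\}\cup\{\infty\}$ and set $\beta_0=\sigma$. For $n\ge1$:
>
> **Step 1.** Compute $w_n$ by (2.4).
>
> **Step 2.** Compute
> $$\alpha_n=\mathrm{LS}(w_n,\min\{\sigma,q\beta_{n-1}\}),\qquad z_n=J(w_n,\alpha_n),$$
> $$\beta_n=\mathrm{LS}(z_n,\min\{\sigma,q\alpha_n\}),\qquad y_n=J(z_n,\beta_n).$$
> **Step 3.** Compute $x_{n+1}=\gamma_nF(x_n)+(1-\gamma_n)y_n$.

For $q=\infty$ this is Algorithm 1 with constant coefficients and no safeguard. For $q>1$ define
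$$\Delta:=\frac K2(1-s)^2+cs(1-s)-\frac{c^2s^2}{2K}-s^2-\mu-3\rho.\tag{3.1}$$
For $q=\infty$ this is the number in the abstract.

**Lemma 3.1.** *Let $q\ge3$. Then $3c\le K\le2$ and $K-c\ge\frac34$. If $\mu\ge\frac12$, then $\Delta+c^2s^2/(2K)<0$.*

*Proof.* The first claims follow from $c\le\frac12$ and $\frac34+\frac74c\le K\le1+2c$. If $\mu\ge\frac12$, then (2.3) gives $s\ge\frac7{16}$ and $\mu+3\rho\ge\frac14$. Hence
$$\Delta+\frac{c^2s^2}{2K}\le\frac34-\frac32s-\frac12s^2\le-\frac1{512}.\qquad\square$$

The next lemma constructs a Lyapunov function, in the spirit of the control-theoretic analysis in [11]. A *form* is a real linear combination of inner products of its arguments.

**Lemma 3.2.** *For $v,v',a,b\in\mathcal H$ put $I=\mu v+\rho v'$, $v^+=I+a+b$ and*
$$G=A\|v^+\|^2-2p\langle v^+,I\rangle+(1-B)\|I\|^2+A'\|a-b+B'I\|^2,$$
*where $p,A'>0$. Suppose that $G=0$ whenever $a=b=0$, and that*
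$$\Delta_1:=A-2ps-Bs^2-\mu-3\rho>0,\qquad\Delta_2:=p(\mu+4\rho)+\rho(1+B\mu)\ge0.$$
*Then there are a form $W_1$ and $\eta>0$ such that*
$$W(x,v,v'):=\|x\|^2-\mu\|x-v\|^2-\rho\|x-v-v'\|^2+W_1(v,v')$$
*satisfies $W(x,v,v')\ge\eta\|x\|^2$ and*
$$\begin{aligned}W(x+v^+,v^+,v)-W(x,v,v')\le{}&\|x+v^+\|^2-\|x+I\|^2+G\\&-\eta(\|v\|^2+\|v'\|^2+\|a\|^2+\|b\|^2).\end{aligned}\tag{3.2}$$

*Proof.* With $W_1=0$, expansion shows that the left side of (3.2) equals
$$\|x+v^+\|^2-\|x+I\|^2+G-A'\|a-b+B'I\|^2-Q,$$
where
$$Q=A\|v^+\|^2-2p\langle v^+,I\rangle-B\|I\|^2-\mu\|v\|^2-2\rho\langle v,v'\rangle-\rho\|v'\|^2.$$
Compare $Q$ with
$$\tilde Q=\tfrac13\Delta_1(\|v^+\|^2+\|v\|^2+\|v'\|^2)+\Delta_2\|v-v'\|^2-p\rho\|v^+-2v+v'\|^2.$$
In both forms the coefficient of $\langle v^+,v'\rangle$ is $-2p\rho$. In both, the coefficients of $\langle v^+,v\rangle$ and $\langle v,v'\rangle$ sum to $-2(p\mu+\rho+B\mu\rho)$, and all coefficients sum to $\Delta_1$. So $Q-\tilde Q$ is a combination of
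$$\|v^+\|^2-\|v\|^2,\qquad\|v\|^2-\|v'\|^2,\qquad\langle v^+,v\rangle-\langle v,v'\rangle.$$
That is, $Q-\tilde Q=W_1(v^+,v)-W_1(v,v')$ for some form $W_1$. This choice gives (3.2), because $\tilde Q+A'\|a-b+B'I\|^2$ is positive definite in $(v,v',a,b)$.

Now iterate (3.2) with $a=b=0$. The velocities tend to zero, and the positions tend to a point $x_\infty$ such that $x_\infty-x$ is a fixed linear combination of $v$ and $v'$. Hence
$$W(x,v,v')\ge(1-s)\|x_\infty\|^2+\eta(\|v\|^2+\|v'\|^2).$$
The lower bound follows after decreasing $\eta$. $\square$

**Theorem 3.3.** *Let $\{x_n\}$ be generated by Algorithm 2, with $\gamma_n\in(0,1)$, $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $\inf\alpha_n>0$. Suppose that either*

*(a) $3\le q\le\infty$ and $\Delta>0$, or*

*(b) $q^2s\le1$ and $\rho\ge-\mu/9$.*

*Then $\{x_n\}$ converges strongly to the point $x^*=P_\Gamma F(x^*)$.*

The condition $\inf\alpha_n>0$ is the one used in [4]. It is automatic when $\nabla f$ is $L$-Lipschitz, since all stepsizes are then at least $\min\{\sigma,\theta\delta/L\}$.

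*Proof.* For $n\ge2$ put
$$v_n=x_n-x_{n-1},\quad a_n=z_n-w_n,\quad b_n=y_n-z_n,\quad e_n=x_n-y_{n-1},$$
$$E_n=\|x_n-x^*\|^2,\qquad Z_n=\|v_n\|^2+\|v_{n-1}\|^2+\|a_n\|^2+\|b_n\|^2.$$
The letter $C$ denotes constants independent of $n$.

*Step 1.* We find a form $G$ as in Lemma 3.2, and numbers $0\le\Phi_{n+1}\le C\|w_n-x^*\|^2$, such that
$$\|y_n-x^*\|^2-\|w_n-x^*\|^2+G(v_n,v_{n-1},a_n,b_n)\le\Phi_n-\Phi_{n+1}+C\|e_n\|\sqrt{Z_n}.\tag{3.3}$$

In case (a), apply (2.2) to the first step with $(u^-,\alpha^-)=(y_{n-1},\beta_{n-1})$, and to the second with $(u^-,\alpha^-)=(z_n,\alpha_n)$. The sum gives (3.3) with
$$\Phi_{n+1}=2(1+c)\beta_nh(y_n),\qquad G=K(\|a\|^2+\|b\|^2)+2c\langle a,I\rangle.$$
This $G$ has the required shape, with
$$A=A'=\frac K2,\quad p=\frac{K-c}2,\quad B'=\frac cK,\quad1-B=\frac K2-c-\frac{c^2}{2K},$$
and $\Delta_1=\Delta$. Lemma 3.1 gives $\mu<\frac12$, $p\ge\frac38$ and $B\le1$. Therefore
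$$\Delta_2\ge\tfrac38\mu(1-\mu)-\tfrac14\mu^2(1+\mu)\ge0.$$

In case (b), put $c'=s/(1-s)$ and $\Sigma_n=\alpha_n+\beta_n$. Since $\Sigma_n\le q^2\Sigma_{n-1}$, we have $c'\Sigma_n\le(1+c')\Sigma_{n-1}$. Lemma 2.1 gives $h(y_n)\le h(z_n)$, and hence
$$\|y_n-x\|^2+2\Sigma_n[h(y_n)-h(x)]\le\|w_n-x\|^2-(1-2\delta)(\|a_n\|^2+\|b_n\|^2).$$
Add this inequality at $x=x^*$ to $c'$ times the same inequality at $x=y_{n-1}$. We obtain (3.3) with $\Phi_{n+1}=2(1+c')\Sigma_nh(y_n)$ and
$$G=c'(\|v^+\|^2-\|I\|^2)+2p(\|a\|^2+\|b\|^2),\qquad p=(1+c')(\tfrac12-\delta).$$
Here $A=c'+p$, $A'=p$, $B'=0$ and $B=1+c'-p$, so $\Delta_1=p(1-s)^2-2\rho>0$. Also $p\ge\frac38(1+c')$ and $1+B\mu\le\frac{13}8(1+c')$. Thus $\Delta_2\ge(1+c')\mu(\frac{15}{72}-\frac{13}{72})>0$.

In both cases the bound on $\Phi_{n+1}$ follows from (2.1).

*Step 2.* Let $W_n=W(x_n-x^*,v_n,v_{n-1})$. Since $x_{n+1}=y_n+e_{n+1}$, the formula for $W$ gives
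$$W_{n+1}\le W(y_n-x^*,y_n-x_n,v_n)+2\langle e_{n+1},x_n-x^*\rangle+C\|e_{n+1}\|\big(\|e_{n+1}\|+\sqrt{Z_n}\big).$$
Combine this with (3.2), (3.3) and Young's inequality. For a suitable constant $C_1>0$, the numbers $V_n=W_n+\Phi_n+C_1\|e_n\|^2$ satisfy $V_n\ge\eta E_n$ and
$$V_{n+1}\le V_n-\tfrac\eta2Z_n+C\|e_{n+1}\|^2+2\langle e_{n+1},x_n-x^*\rangle.$$
Put $l_n=\langle F(x^*)-x^*,x_n-x^*\rangle$. From $e_{n+1}=\gamma_n(F(x_n)-y_n)$ we get
$$\|e_{n+1}\|^2\le C\gamma_n^2(1+E_n+Z_n),$$
$$\langle e_{n+1},x_n-x^*\rangle\le\gamma_n\big[l_n-(1-\kappa)E_n+C\sqrt{E_nZ_n}\big].$$
Hence, for large $n$,
$$V_{n+1}\le V_n-\tfrac\eta4Z_n+\gamma_n[2l_n-(1-\kappa)E_n+C\gamma_n].$$
We also have $V_{n+1}\le C(E_n+Z_n+\gamma_n^2)$. So there is $\eta'>0$ such that, for large $n$,
$$(1+\eta'\gamma_n)V_{n+1}\le V_n-\tfrac\eta8Z_n+\gamma_n\omega_n,\qquad\omega_n:=2l_n-\tfrac{1-\kappa}2E_n+C\gamma_n.\tag{3.4}$$

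*Step 3.* Since $l_n\le C\sqrt{E_n}$, the sequence $\{\omega_n\}$ is bounded above. By (3.4), $V_{n+1}\le\max\{V_n,\sup_j\omega_j/\eta'\}$. Thus $\{V_n\}$ and $\{x_n\}$ are bounded.

Suppose $\liminf(V_{n_i+1}-V_{n_i})\ge0$. Then $Z_{n_i}\to0$ by (3.4). Lemma 2.1 and $\inf\alpha_n>0$ give $h(z_{n_i})\to0$. By weak lower semicontinuity, every weak cluster point of $\{x_{n_i}\}$ lies in $\Gamma$. The characterization of $P_\Gamma$ now gives $\limsup l_{n_i}\le0$, so $\limsup\omega_{n_i}\le0$.

Apply Lemma 2.2 with $\xi_n=\eta'\gamma_n/(1+\eta'\gamma_n)$ and $\omega_n/\eta'$ in place of $\omega_n$. It yields $V_n\to0$, and so $x_n\to x^*$. $\square$

We now show that the bound in (a) is sharp. When $\Delta<0$, the iterates can travel slowly around a quarter circle, descending in objective value while moving slightly away from the minimizer. We chain many such arcs in successive coordinate planes, with the stepsize growing throughout. The iterates then overshoot the origin into a steep region, where the stepsize drops, and the process repeats at a larger scale.

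The chain of quarter circles is borrowed from Hundal [15], who used it to prevent norm convergence of alternating projections. Bauschke and Tung [16] use a related construction for FISTA. Those examples are bounded and infinite-dimensional, and use a fixed stepsize.

For the next definition and two lemmas, let $m\in\{1,2\}$, $1<q<\infty$ and $0\le\delta<\frac12$. Suppose that an $m$-periodic sequence of positive numbers $a_k$ satisfies
$$\sum_{k=1}^ma_k=1-s,\qquad a_{k+1}\le(1-\delta)qa_k,\qquad K\sum_{k=1}^ma_k^2+2csa_1<s^2+\mu+3\rho.\tag{3.5}$$
We seek trajectories for which
$$d_k=-\lambda_k[\nabla f(u_k)+\nabla g(u_k^+)],\qquad\lambda_k\|\nabla f(u_k^+)-\nabla f(u_k)\|<\delta\|d_k\|.\tag{3.6}$$
This says that $u_k^+=J(u_k,\lambda_k)$ and that $\lambda_k$ passes (1.2) strictly. When $\delta=0$, we take $f=0$ and omit the inequality in (3.6) and all other requirements on $f$.

**Definition 3.4.** A *passage* from $x_{-\infty}$ to $x_\infty$ consists of a trajectory with these limits and with $d_k=0$ for $k>0$, together with functions $f,g$. Each function is a finite sum of positive parts of linear forms, and we require:

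1. $f$ and $g$ are positive and linear near $x_{-\infty}$ and near every node with $k\le0$;
2. (3.6) holds with $\lambda_k=q^k$ for $k\le0$;
3. $f$ and $g$ vanish at every node with $k>0$.

Multiplying the trajectory and both functions by the same positive number gives another passage.

**Lemma 3.5.** *Assume (3.5).*

*(i) In $\mathbb R$ there is a passage from $1$ to some $-R'<0$. Its nodes are positive for $k\le0$ and negative for $k>0$.*

*(ii) In $\mathbb C=\mathbb R^2$ there is a passage from $1$ to $\mathbf iR$ with $R>1$. Its nodes satisfy $\operatorname{Re}\ge0$ and $\operatorname{Im}>0$, and its functions vanish on the closed second quadrant.*

*Proof.* (i) Take $d_k=-\omega q^k$ for $k\le0$. The nodes decrease from $1$, their displacements are proportional to $\omega$, and $u_1<u_0^+$. Choose $\omega>0$ with $u_1<0<u_0^+$. Take $f=g=\frac\omega2\max\{x,0\}$, or $g=\omega\max\{x,0\}$ if $\delta=0$.

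(ii) Let $L$ be a large integer and $\varepsilon\in[1/L,2/L]$. Constants in $O(\cdot)$ are independent of $L$, $\varepsilon$ and all indices.

*Step 1: a scalar trajectory.* Use bars for the trajectory from $0$ with pushes
$$\bar d_k=a_1q^{k-1}\ \ (k\le0),\qquad\bar d_k=a_k\ \ (1\le k\le mL),\qquad\bar d_k=0\ \ (k>mL).$$
By (2.5), $\bar x_\infty=L+O(1)$. For some $\vartheta\in(0,1)$, the velocities $\bar v_n=\bar x_n-\bar x_{n-1}$ satisfy
$$\bar v_n=\begin{cases}O(\vartheta^{-n}),&n\le0,\\1+O(\vartheta^n),&0\le n\le L,\\O(\vartheta^{n-L}),&n\ge L.\end{cases}\tag{3.7}$$
Fix $\delta'\in(0,\delta)$, or $\delta'=0$ if $\delta=0$. Fix $\tau>0$ with $2\tau<\min\{a_1,\dots,a_m,\mu(1-s)\}$. Put $S_l=\bar d_lq^{-l}$. For $1\le l\le mL$ define weights and breakpoints by
$$p_l=\delta'S_l,\quad p_l'=(1-\delta')S_l-S_{l+1},\qquad\xi_l=\bar u_l+\tau,\quad\xi_l'=\bar u_l^++\tau,$$
except that $\xi_{mL}:=\xi'_{mL}$. Sums over $l$ are restricted to this range.

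The weights are nonnegative by (3.5), and $q^k\sum_{l\ge k}(p_l+p_l')=\bar d_k$ for all $k$. Also $\bar w_n-\bar x_n\ge\mu(1-s)$ for $1\le n\le L$. Hence all breakpoints lie in $[\tau,\bar x_\infty-\tau]$, at distance at least $\tau$ from every node.

*Step 2: a first moment.* Put
$$\mathcal M_n=\sum_{k=mn+1}^{mn+m}q^k\sum_{l\ge k}\big[p_l(\xi_l-\bar x_n)+p_l'(\xi_l'-\bar x_n)\big].$$
Let $\mathcal M$ be the same expression for the uniform motion, in which $\bar x_n=n$, $\bar d_k=a_k$ for all $k$, and $l$ is unrestricted. It does not depend on $n$. The summands are $O((1+l-k)q^{k-l})$. So (3.7) gives, after increasing $\vartheta$,
$$\mathcal M_n=\mathcal M+O(\vartheta^n+\vartheta^{L-n})\qquad(0\le n<L).\tag{3.8}$$

The number $\mathcal M$ is continuous in $(\delta',\tau)$. We compute it at $(\delta,0)$. For the uniform motion, the sequence
$$N_k=q^k\sum_{l\ge k}\big[p_l(\xi_l-\bar u_k^+)+p_l'(\xi_l'-\bar u_k^+)\big]$$
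is $m$-periodic and satisfies
$$N_k=-\delta a_k^2+q^{-1}\big[N_{k+1}+a_{k+1}(\bar u_{k+1}^+-\bar u_k^+)\big].$$
The last difference equals $a_{k+1}+s$ if $m\mid k$, and $a_{k+1}$ otherwise. Write $A=\sum_{k=1}^ma_k^2$. Summing over a period gives
$$\sum_{k=1}^mN_k=-(1+c)\delta A+c(A+sa_1).$$
Since $\bar u_1=s$ and $\bar u_m^+=1$, we also have $2\sum_{k=1}^ma_k\bar u_k^+=1-s^2+A$. Thus
$$2\mathcal M=2\sum_{k=1}^m(N_k+a_k\bar u_k^+)=1-s^2+KA+2csa_1<1+\mu+3\rho,$$
by (3.5). We may therefore fix $\delta'$ and $\tau$, independently of $L$, so that
$$b:=\frac{1+\mu+3\rho-2\mathcal M}{2(1-s)}>0.$$

*Step 3: the planar trajectory.* Let $X(\xi)=\exp((\mathbf i\varepsilon+b\varepsilon^2)\xi)$. Consider the trajectory from $1$ with pushes
$$d_k=\mathbf i\varepsilon q^k\sum_{l\ge k}\big[p_lX(\xi_l)+p_l'X(\xi_l')\big]=\mathbf i\varepsilon\bar d_kX(\bar u_k)(1+O(\varepsilon)).\tag{3.9}$$
The sequence $X(\bar x_n)$ satisfies the recursion of this trajectory up to the defect
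$$\mathcal R_n=X(\bar x_{n+1})-(1+\mu)X(\bar x_n)-(\rho-\mu)X(\bar x_{n-1})+\rho X(\bar x_{n-2})-D_n.$$
Expand about $\bar x_n$. The terms of order $\varepsilon$ cancel. For $0\le n<L$ we obtain
$$\mathcal R_n=\varepsilon^2X(\bar x_n)\Big\{b(1-s)+\mathcal M_n-\tfrac12\big[\bar v_{n+1}^2+(\mu-\rho)\bar v_n^2+\rho(\bar v_n+\bar v_{n-1})^2\big]\Big\}+O(\varepsilon^3).$$
By (3.7), (3.8) and the choice of $b$, the expression in braces is $O(\vartheta^n+\vartheta^{L-n})$. The same expansion gives $\mathcal R_n=O(\varepsilon^2\vartheta^{-n})$ for $n<0$, and $\mathcal R_n=O(\varepsilon^2\vartheta^{n-L})$ for $n\ge L$.

Hence $\sum_n|\mathcal R_n|=O(\varepsilon^2)$, and (2.5) yields $x_n=X(\bar x_n)+O(\varepsilon^2)$. Using $X''=O(\varepsilon^2)$ and (3.9), we conclude that
$$u_k=X(\bar u_k)+O(\varepsilon^2),\quad u_k^+=X(\bar u_k^+)+O(\varepsilon^2),\quad x_\infty=X(\bar x_\infty)+O(\varepsilon^2).\tag{3.10}$$
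For large $L$, the real part of $x_\infty$ is positive at $\varepsilon=1/L$ and negative at $\varepsilon=2/L$. By continuity, we can choose $\varepsilon$ so that it vanishes. Then $\varepsilon\bar x_\infty=\frac\pi2+O(\varepsilon^2)$ and $x_\infty=\mathbf iR$, where
$$R=1+\tfrac\pi2b\varepsilon+O(\varepsilon^2)>1.$$
Every breakpoint $\xi$ satisfies $0<\varepsilon\xi<\frac\pi2$. So the nonzero pushes lie in the open second quadrant. Consequently the real parts of the nodes decrease to $0$, and their imaginary parts are positive.

*Step 4: the functions.* Put
$$\ell_\xi(x)=\max\{0,-\varepsilon\langle\mathbf iX(\xi),x\rangle\},\qquad f=\sum_lp_l\ell_{\xi_l},\qquad g=\sum_lp_l'\ell_{\xi_l'}.$$
These functions vanish on the closed second quadrant, and are positive and linear near $1$. For a node $u$ with scalar counterpart $\bar u$, (3.10) gives
$$-\langle\mathbf iX(\xi),u\rangle=|X(\xi)X(\bar u)|\sin(\varepsilon(\xi-\bar u))+O(\varepsilon^2).$$
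Since $|\xi-\bar u|\ge\tau$, this has the strict sign of $\xi-\bar u$ for large $L$.

It follows that $f$ and $g$ are positive and linear near the nodes with $k\le mL$, and vanish at the later nodes. The active terms of $f$ at $u_k$, and of $g$ at $u_k^+$, are those with $l\ge k$. So (3.9) is the equation in (3.6) with $\lambda_k=q^k$. At most the $k$th term of $f$ switches off between $u_k$ and $u_k^+$. Therefore
$$q^k|\nabla f(u_k^+)-\nabla f(u_k)|\le\delta'(1+O(\varepsilon))|d_k|,$$
which gives the inequality in (3.6). Finally, shift the indices by $mL$ and multiply $f$ and $g$ by $q^{mL}$. $\square$

**Lemma 3.6.** *Assume (3.5) and let $\sigma>0$. There are a Euclidean space, an orthogonal map $U$, a number $\Lambda>1$, a multiple $T$ of $m$, finite convex functions $f,g\ge0$ vanishing at $0$, and a trajectory from $0$ with the following properties.*

1. *$f(\Lambda Ux)=\Lambda^2f(x)$, $g(\Lambda Ux)=\Lambda^2g(x)$, and $d_{k+T}=\Lambda Ud_k\ne0$.*
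2. *The functions $f$ and $g$ are affine near every node. Condition (3.6) holds for the $T$-periodic sequence given by $\lambda_k=\sigma q^{k-T}$, $1\le k\le T$.*
3. *If $\delta>0$, there is a coordinate $t$, preserved by $U$, such that $g$ is independent of $t$ and every push has positive $t$-component.*

*Proof. Step 1: the construction.* Choose $M\ge3$ with $\Lambda:=R'R^M>1$. We will choose a large multiple $N$ of $m$, and then a large integer $P\ge4$. Let $e_i$, $i\in\mathbb Z/MP\mathbb Z$, be the standard basis of $\mathbb R^{MP}$. Put $Ue_i=-e_{i+M}$, and let $\Pi$ be the orthogonal projection onto $E_0=\operatorname{span}(e_0,\dots,e_M)$.

For $0\le i<M$, let passage $i$ be the planar passage, multiplied by $R^i$ and placed in the plane of $(e_i,e_{i+1})$. Let passage $M$ be the scalar passage, multiplied by $R^M$ and placed on $\mathbb Re_M$. These passages join
$$e_0\to Re_1\to\dots\to R^Me_M\to-\Lambda e_M=\Lambda Ue_0.$$
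Their images under the powers of $\Lambda U$ form a doubly infinite chain. Extend the functions $f_i,g_i$ of passage $i$ to the whole space by orthogonal projection.

Put $T=(M+1)N$. For $-N<k\le0$, let $d_{(i+1)N+k}$ be the $k$th push of passage $i$. Extend by $d_{k+T}=\Lambda Ud_k$, and take the trajectory from $0$.

Let $\mathcal K_i\subset E_0$ consist of the starting point of passage $i$, its nodes with $k\le0$, and the nodes with $k>0$ of the preceding passage. This set is compact, and its points have nonnegative coordinates. Write $\psi$ for either $f$ or $g$. The function $\psi_i$ is positive and linear near every point of $\mathcal K_i$, because the nodes of the preceding passage project onto positive multiples of $e_i$.

Choose $c_0>0$ with $\psi_i\ge2c_0$ on $\mathcal K_i$ for all $i$ and both choices of $\psi$. Define
$$\psi=\sup_{j\in\mathbb Z,\ 0\le i\le M}\psi_{j,i},\qquad\psi_{j,i}(x)=\sigma^{-1}q^{(M-i)N}\Lambda^{2j}\big[\psi_i((\Lambda U)^{-j}x)-c_0\big].$$
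On bounded sets, the terms are negative for large $j$ and tend to zero as $j\to-\infty$. So $\psi$ is finite, convex and nonnegative, $\psi(0)=0$, and property 1 holds.

*Step 2: location of the nodes.* Let $x$ be a node with index $(i+1)N+k$, where $-N<k\le0$. We claim that
$$x=x'+\sum_{l\le0}(\Lambda U)^l\varepsilon_l,\qquad x'\in\mathcal K_i,\quad\varepsilon_l\in E_0,\quad\sup_l\|\varepsilon_l\|=o(1)\tag{3.11}$$
as $N\to\infty$, uniformly in $k$ and $P$.

To see this, split (2.5) into the contributions of the passages. Measure errors in the $l$th copy of the chain relative to $\Lambda^l$. Omitting the pushes with indices at most $-N$ changes each contribution by $o(1)$. Every passage before the preceding one stopped pushing at least $N$ steps earlier, so it contributes its total displacement up to $o(1)$. These displacements telescope.

Up to errors of the stated form, $x$ is therefore node $k$ of passage $i$, plus node $k+N$ of the preceding passage, minus their common endpoint. Either $k\le-N/2$ or $k+N\ge N/2$, so one of these two nodes is within $o(1)$ of that endpoint. This proves (3.11).

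*Step 3: the active term.* For $x'\in\mathcal K_i$, Lemma 3.5 gives $\psi_{i'}(x')=0$ when $i'<i$. Next, $\Pi U^{-1}x'$ is a nonpositive multiple of $e_0$, at which every $\psi_{i'}$ vanishes. The point $\Pi Ux'$ is a multiple of $e_M$, and is zero unless $i\le1$; only $\psi_{M-1}$ and $\psi_M$ can be positive there. Finally, $\Pi U^jE_0=\{0\}$ for $2\le|j|\le P-2$.

Hence, for $|j|\le P/2$, we have $\psi_{i'}((\Lambda U)^{-j}x')=0$ unless
$$(j,i')=(0,i),\qquad\text{or}\qquad j\in\{0,-1\}\text{ and }i'>i.\tag{3.12}$$
For the same $j$, (3.11) gives
$$\|\Pi(\Lambda U)^{-j}(x-x')\|\le\sup_l\|\varepsilon_l\|\sum_{l\le1}\Lambda^l=o(1).$$
Thus, for large $N$,
$$\psi_{0,i}(x)\ge\frac{c_0}{2\sigma}q^{(M-i)N},$$
and $\psi_{0,i}$ is affine near $x$. The other terms in (3.12) are $O(q^{(M-i-1)N})$. All remaining terms with $|j|\le P/2$ are negative at $x$.

Fix $N$ so large that $\psi_{0,i}(x)$ exceeds twice each of these other terms. The nodes under consideration are bounded independently of $P$. For large $P$, the terms with $j>P/2$ are therefore negative near $x$, and those with $j<-P/2$ are $O(\Lambda^{-P/2})$.

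Fix such a $P$. Then $\psi_{0,i}(x)$ exceeds all other terms by a positive margin. The terms with $j\le P/2$ have a common Lipschitz constant, so $\psi=\psi_{0,i}$ near $x$. Since
$$\lambda_{(i+1)N+k}\,\sigma^{-1}q^{(M-i)N}=q^k,$$
condition (3.6) is inherited from passage $i$. Here the gradients are those of the passage, because the projection of $x$ onto its plane or line is within $o(1)$ of its corresponding node. Property 1 extends (3.6) to all indices.

*Step 4: the coordinate $t$.* If $\delta>0$, add a coordinate $t$ fixed by $U$, and subtract $\nu\Lambda^jt$ from each $f_{j,i}$. Give $d_k$ the $t$-component $\nu\lambda_k\Lambda^j$ for $jT<k\le(j+1)T$. The nodes of the first period have $0<t=O(\nu)$. For small $\nu>0$ the same terms remain strictly maximal, and all three properties hold. $\square$

So far the stepsizes $\lambda_k$ only pass the test (1.2). We must also make the linesearch reject every larger trial value. For this we let the two steps of each iteration cross a thin corridor in opposite directions, so that a longer step would hit a wall.

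**Theorem 3.7.** *Let $3\le q\le\infty$ in Algorithm 2, and suppose $\Delta<0$. There are convex functions $f,g$ with Lipschitz gradients on a Euclidean space, with $f$ strongly convex and $\Gamma=\{0\}$, and numbers $\varepsilon_0>0$ and $\Lambda_0>1$, such that the following holds.*

*For every contraction $F$ and every sequence $\{\gamma_n\}\subset[0,\varepsilon_0]$, there is a nonempty open set of starting triples for which*
$$\|x_n\|\ge\Lambda_0^{\,n}\qquad\text{for all }n\ge1.$$
*This remains true if, at each iteration, $\mu$ and $\rho$ are replaced by arbitrary numbers within $\varepsilon_0$ of them.*

*Proof. Step 1: a reference trajectory.* If $q=\infty$, carry out the construction with a finite power of $1/\theta$ that is at least $3$ and so large that $\Delta$ is still negative.

Take $m=2$. If $\mu\ge\frac12$, then $a_1=a_2=(1-s)/2$ satisfies (3.5) by Lemma 3.1. If $\mu<\frac12$, take
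$$a_1=\tfrac12(1-s-cs/K),\qquad a_2=\tfrac12(1-s+cs/K).$$
Here $cs/K\le(1-s)/3$, so $1\le a_2/a_1\le2<(1-\delta)q$. The last inequality of (3.5) is exactly $\Delta<0$.

Apply Lemma 3.6. Denote the nodes of iteration $n$ by $\hat w_n,\hat z_n,\hat y_n$, and write $t_p$ for the $t$-coordinate of a node $p$. These numbers are positive, increase strictly along $\hat w_n,\hat z_n,\hat y_n,\hat w_{n+1},\dots$, and are multiplied by $\Lambda$ after each period. So there is $r>0$ with $|t_p-t_{p'}|\ge3r\max\{t_p,t_{p'}\}$ for distinct nodes.

*Step 2: the corridor.* Add a coordinate $\zeta$ fixed by $U$. Define
$$\chi_{\hat w_n}=-t_{\hat z_n}/\lambda_{2n+1},\qquad\chi_{\hat z_n}=t_{\hat z_n}/\lambda_{2n+2},\qquad\chi_{\hat y_n}=0,$$
$$\Psi(t,\zeta)=\sup_p\{t_pt-\tfrac12t_p^2+\eta\chi_p\zeta\}.$$
Since $\chi_p=O(t_p)$, the function $\Psi$ is finite, convex and nonnegative. It vanishes at $0$ and satisfies $\Psi(\Lambda t,\Lambda\zeta)=\Lambda^2\Psi(t,\zeta)$.

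On the box $|t-t_p|\le rt_p$, $|\zeta|\le t_p$, term $p$ exceeds term $p'$ by at least $(\frac32r^2-O(\eta))\max\{t_p,t_{p'}\}^2$. Fix $\eta>0$ so that this is always positive.

Replace $f$ by $f+\nu\Psi$, and subtract $\nu\lambda_k(t_{u_k},\eta\chi_{u_k})$ from the $(t,\zeta)$-part of $d_k$. We keep $t_p$ for the old values. By (2.5), each node moves by $O(\nu t_p)$. So properties 1 and 2 of Lemma 3.6 persist for small $\nu>0$. The two $\zeta$-pushes of an iteration cancel. Hence $\zeta=0$ at $\hat w_n$ and $\hat y_n$, while $\zeta=\nu\eta t_{\hat z_n}$ at $\hat z_n$.

Call $\alpha\in\{\sigma,\sigma\theta,\sigma\theta^2,\dots\}$ *too large at step $k$* if $\varkappa:=\alpha/\lambda_k>1$. As $\nu\to0$, the ratio $\zeta/(\nu\eta t)$ tends to $0$ or $1$ at the nodes. At the points $u_k+\varkappa d_k$, it tends to
$$\frac{\varkappa t_{\hat z_n}}{t_{\hat w_n}+\varkappa(t_{\hat z_n}-t_{\hat w_n})}>1\qquad\text{or}\qquad\frac{(1-\varkappa)t_{\hat z_n}}{t_{\hat z_n}+\varkappa(t_{\hat y_n}-t_{\hat z_n})}<0,$$
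for the first and second step respectively. By periodicity there are only finitely many such limits. We can therefore fix small $\tau,\nu>0$ such that the closed convex cone
$$\mathcal C=\{t\ge0,\ -\tau t\le\zeta/(\nu\eta)\le(1+\tau)t\}$$
contains every node in its interior and contains none of the points $u_k+\varkappa d_k$.

Replace $f$ and $g$ by their Moreau envelopes with a small parameter. They remain nonnegative and vanish at $0$. Property 1 is preserved, and so is property 2, by Lemma 2.3 applied to one period. Since $g$ does not depend on $(t,\zeta)$, the point $J(u_k,\varkappa\lambda_k)$ has the same $(t,\zeta)$-part as $u_k+\varkappa d_k$. It therefore lies outside $\mathcal C$.

Now add $L\operatorname{dist}(\cdot,\mathcal C)^2$ to $f$. This changes neither $f$ near the nodes nor the points $J(u_k,\alpha)$. It adds to $\nabla f$ a vector of norm $2L\operatorname{dist}(\cdot,\mathcal C)$. For large $L$, every too large value violates (1.2) in one period, and hence in all periods by property 1.

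*Step 3: stability.* Add $\frac{\varepsilon_0}2\|\cdot\|^2$ to $f$. Then $f$ is strongly convex and $\Gamma=\{0\}$. By continuity on one period and by scaling, there is $r_0>0$ with the following property. If $\varepsilon_0\le r_0$ and $\|u-u_k\|\le r_0\Lambda^{k/T}$, then $\lambda_k$ passes (1.2) at $u$, every too large value fails, and
$$J(u,\lambda_k)=(1-\varepsilon_0\lambda_k)u+d_k.$$
The numbers $\lambda_k$ belong to $\{\sigma,\sigma\theta,\dots\}$ and satisfy $\lambda_k\le\min\{\sigma,q\lambda_{k-1}\}$. So the linesearch at $u$ returns $\lambda_k$, whether it starts from $\min\{\sigma,q\lambda_{k-1}\}$ or from $\sigma$.

Put $\Lambda_0=\Lambda^{2/T}$, and let $\hat x_n$ be the reference trajectory. The ratios $\|\hat x_n\|/\Lambda_0^n$ are positive and periodic. Choose $n_0$ with $\|F(0)\|\le\Lambda_0^{n_0}$, and put $x_n'=x_n-\hat x_{n+n_0}$. Start from any triple with
$$\|x_n'\|<\varepsilon_0\Lambda_0^{n+n_0}\qquad(n=-1,0,1).$$
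Fix a small $r'>0$, and suppose $\|x_j'\|\le r'\Lambda_0^{j+n_0}$ for all $j\le n$. Then both linesearches in iteration $n$ return the reference stepsizes, and
$$x_{n+1}'=x_n'+\mu(x_n'-x_{n-1}')+\rho(x_{n-1}'-x_{n-2}')+O(\varepsilon_0\Lambda_0^{n+n_0}).$$
The last term collects the quadratic term of $f$, the viscosity step and the changes in $\mu,\rho$. Its constant is independent of $F$, because $\|F(x)\|\le\|F(0)\|+\|x\|$.

The numbers $\pi_i$ are bounded and $\Lambda_0>1$. Summing the errors therefore gives $\|x_{n+1}'\|\le C\varepsilon_0\Lambda_0^{n+1+n_0}$, with $C$ independent of $n$, $n_0$ and $\varepsilon_0$. For small $\varepsilon_0$ the induction closes, and $\|x_n\|\ge\frac12\|\hat x_{n+n_0}\|$ for all $n$. Taking $n_0$ large finishes the proof. $\square$

We now return to the bilevel problem.

**Corollary 3.8.** *Let $F=\mathrm{Id}-\varsigma\nabla\phi$, with $\varsigma>0$ small enough that $F$ is a contraction. Under the hypotheses of Theorem 3.3, Algorithm 2 converges strongly to the solution of (1.1). If $q\ge3$ and $\Delta<0$, it diverges on some instance of (1.1) for which all the other hypotheses of that theorem hold.*

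*Proof.* The equation $x^*=P_\Gamma F(x^*)$ says that $\langle\nabla\phi(x^*),x-x^*\rangle\ge0$ for all $x\in\Gamma$, so $x^*$ solves (1.1). For the second claim, use Theorem 3.7 with $\phi=\frac12\|\cdot\|^2$ and $\gamma_n=\varepsilon_0/(n+1)$. $\square$

## 4. APPLICATIONS

We first consider the choice of parameters. Table 1 gives the value of $\mu$ at which $\Delta$ changes sign, for the constant $\delta=0.1$ used in [4]. The second row shows what a negative second inertial coefficient gains.

**Table 1.** Critical values of $\mu$ for $\delta=0.1$, rounded.

| | $q=\infty$ | $q=10$ | $q=5$ | $q=3$ |
|---|---|---|---|---|
| $\rho=0$ | 0.208 | 0.245 | 0.286 | 0.347 |
| $\rho=-\mu^2/4$ | 0.235 | 0.283 | 0.339 | 0.425 |

The classification experiments in [4] use $\mu_n=(n-1)/(n+2)$ and $\rho_n=-10^{-5}$. The limiting pair $(1,-10^{-5})$ satisfies (2.3), and $\Delta\approx-2$ for $q=\infty$. By Theorem 3.7, every sufficiently late tail of this schedule can diverge when it is run without the safeguard and with small $\gamma_n$. This is a worst-case statement. It does not concern the datasets of [4], and it is consistent with the safeguarded theorem proved there.

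Theorem 3.3(b) supplies a remedy. If each linesearch starts from the last accepted stepsize, so that $q=1$, the same limiting pair gives strong convergence with no safeguard.

Our second application is to the inertial proximal algorithm
$$x_{n+1}=\operatorname{prox}_{\lambda_ng}\big(x_n+\mu(x_n-x_{n-1})\big).\tag{4.1}$$

**Theorem 4.1.** *Let $1<q<\infty$, $0<\mu<1$ and $\mu_q=\dfrac{q+1}{3q-1}$.*

*(i) Suppose $\mu<\mu_q$, $\inf\lambda_n>0$ and $\lambda_{n+1}\le q\lambda_n$. For every lower semicontinuous convex $g:\mathcal H\to\mathbb R$ that has a minimizer, (4.1) converges weakly to a minimizer.*

*(ii) Suppose $\mu>\mu_q$. There are a convex function $g$ on a Euclidean space, with a Lipschitz gradient and a minimizer, and a positive periodic sequence with $\lambda_{n+1}\le q\lambda_n$, for which (4.1) has an exponentially divergent orbit.*

*Proof.* Here $f=0$, $\delta=\rho=0$, $K=1+2c$ and $\mu_q=(1+2c)/(3+2c)$.

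(i) Fix $x^*\in\Gamma$. Put $E_n=\|x_n-x^*\|^2$, $v_n=x_n-x_{n-1}$, $\Phi_n=2(1+c)\lambda_{n-1}h(x_n)$ and
$$V_n=E_n-\mu E_{n-1}+\Phi_n+(2+c)\mu\|v_n\|^2.$$
Use (2.2) with $u^-=x_n$, the identity
$$\|w_n-x^*\|^2=(1+\mu)E_n-\mu E_{n-1}+\mu(1+\mu)\|v_n\|^2,$$
and $2\langle v_{n+1},v_n\rangle\le\|v_{n+1}\|^2+\|v_n\|^2$. They give
$$V_{n+1}\le V_n-[1+2c-(3+2c)\mu]\,\|v_{n+1}\|^2\qquad(n\ge2).$$
Thus $E_n\le\mu E_{n-1}+V_2$, so $\{E_n\}$ is bounded. Consequently $\{V_n\}$ converges and $v_n\to0$. By (2.1), $\Phi_n\to0$, and hence $h(x_n)\to0$.

It follows that $E_n-\mu E_{n-1}$ converges, and so does $E_n$, since $\mu<1$. This holds for every $x^*\in\Gamma$, and all weak cluster points lie in $\Gamma$. Opial's lemma [14, Lemma 2.47] gives weak convergence.

(ii) For $m=1$ and $a_1=1-\mu$, condition (3.5) reduces to $\mu>\mu_q$. Apply Lemma 3.6 and smooth $g$ by Lemma 2.3. The trajectory solves (4.1) after a shift of the stepsize index, and satisfies $x_{n+T}=\Lambda Ux_n$. Its points are nonzero, because $\nabla g(x_n)\neq0=\nabla g(0)$. $\square$

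As $q\downarrow1$, the bound $\mu_q$ tends to the value $1$ of Alvarez [5]. As $q\to\infty$, it tends to the value $1/3$ of Alvarez and Attouch [7]. Hence $1/3$ cannot be increased even for smooth convex functions in finite dimensions, with stepsizes in a compact subinterval of $(0,\infty)$.

## 5. CONCLUSIONS

Under (2.3), we have found the inertial threshold of the algorithm of Sae-jia and Suantai without its safeguard. Below the threshold the algorithm converges strongly. Above it, smoothness, strong convexity and finite dimension together do not prevent exponential divergence. The instability comes from repeated growth of the stepsize, and limiting that growth raises the threshold.

We have not decided the boundary case $\Delta=0$, the oscillatory range $\rho<-\mu^2/4$, or the exact threshold of Algorithm 2 for $1<q<3$. The dimensions and condition numbers of our examples are large, and we have not tried to minimize them.
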